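# Delay Limits of Linear Dropout Compensation in Networked Control Systems with Markovian Packet Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much input delay an unstable linear plant can tolerate when the actuator may run any linear dropout compensator of order $r$. The packet losses form a two-state Markov chain with positive transition probabilities, and the controller knows the past deliveries. The matrices of the compensator depend only on whether the current packet arrives, and its state must also be stabilized. Three results are obtained. First, mean square stabilizability with delay $d$ requires $\rho^{d+1}(1-1/\rho)^{r+1/2}\le C^{r+1}$, where $\rho>1$ is the spectral radius of the plant and $C$ depends only on the channel. Hence the least order grows linearly with the delay whenever stabilization is possible at all. Second, the bound is sharp under fast sampling. Consider a stabilizable continuous-time plant with growth rate $\sigma>0$ whose closed right half-plane eigenvalues have geometric multiplicity one. As the sampling period $h$ tends to zero with the transition probabilities fixed, the best delay margin is asymptotic to $\frac{2r+1}{2\sigma}\log\frac1h$, and a polynomial hold attains this rate. Third, if one header bit may switch the compensator, then twice the plant order suffices for every delay, under conditions that are necessary even without delay.

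## I. Introduction

In a networked control system (NCS), commands reach the actuator late, and some never arrive. The actuator therefore needs a rule for missing commands. It may apply zero, hold its last input, extrapolate, or play out a buffer. Such a rule is called a dropout compensator. This paper asks how much delay can be tolerated by the best linear compensator of a given order.

Compensation has been studied extensively without delay. Schenato [1] compared the zero-input and hold-input rules. Linear compensation filters were optimized in [2], buffers were analyzed in [3], and scaled holds over Markov channels were treated in [4]. For an actuator with unrestricted processing, the only limit is set by the spectral radius of the plant [5].

With delay, the controller must act before it knows the fate of the packets in flight. For independent losses and the zero-input rule, stabilizability was characterized in [6], [7]. A scalar plant with pole $a>1$ and loss probability $q$ is then stabilizable exactly when $a^{2d}(a^2-1)<(1-q)/q$. A limit of the same form is known for signal-to-noise constrained channels [8]. For Markovian losses, Li, Han and Zhang [9] gave a criterion in terms of coupled Riccati equations, and [10] extended it to the hold-input rule.

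These criteria test a given compensator at a given delay. They do not say whether a different compensator would succeed when the test fails. The present paper treats all compensators of the linear time-invariant form (2) at once. Their gains and packet length are arbitrary, and the remote controller may be nonlinear. The channel is a two-state Markov chain with positive transition probabilities. The contributions are as follows.

1. An explicit inequality links the delay, the compensator order and any unstable pole (Theorem 1). Whenever an unstable plant can be stabilized at all, the least order is therefore $\Theta(d)$ (Corollary 1).
2. Under fast sampling with fixed transition probabilities, the best compensator of order $r$ has asymptotically $2r+1$ times the delay margin of the zero-input rule (Theorem 2). This holds under a multiplicity assumption satisfied by every stabilizable single-input plant. In particular, holding the input triples the margin, and no first-order compensator does better to leading order.
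3. The limit disappears if one header bit may switch the compensator. A fixed actuator with twice as many states as the plant then works for every delay, whenever any actuator works without delay (Theorem 3).

The main difficulty is to obtain a bound that is uniform over compensators when the losses are correlated. It is overcome by changing one delivery at a time and summing the effects. This converts any stabilizing control into a solution of an analytic interpolation problem.

Section II states the problem. Section III gives the limit on the delay, and Section IV gives the stabilizing constructions. Section V contains examples and Section VI concludes. The main proofs are in the Appendices.

*Notation*: $M'$ and $M^*$ are the transpose and conjugate transpose of $M$, $\|M\|$ is its spectral norm, and $\rho(M)$ is its spectral radius. The Euclidean norm is $|\cdot|$, and $\|y\|_p=(E|y|^p)^{1/p}$ for a random vector $y$. A process $y_k$ is square summable if $\sum_kE|y_k|^2<\infty$. The space $H^2$ consists of matrix power series $Y(\omega)=\sum_{j\ge0}Y_jω^j$ with $\|Y\|_{H^2}^2=\sum_j\operatorname{tr}Y_jY_j^*<\infty$. Finally, $\nabla a_k=a_k-a_{k-1}$, and logarithms are natural.

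## II. Problem Statement

Consider the plant

$$x_{k+1}=Ax_k+Bv_k,\qquad x_k\in\mathbb R^n,\quad v_k\in\mathbb R^m,\tag{1}$$

and write $\rho=\rho(A)$. At time $k$ the controller sends a real vector $u_k$ of any fixed length. The packet $u_{k-d}$ is due in slot $k$. It is delivered if $\theta_k=1$ and lost if $\theta_k=0$.

The process $\theta_k$ is a Markov chain. Throughout the paper, all four transition probabilities $\xi_{ij}=P(\theta_{k+1}=j\mid\theta_k=i)$ are positive. Put

$$\varepsilon=\min_{i,j}\xi_{ij},\qquad q=\xi_{00},\qquad \mu=\xi_{00}+\xi_{11}-1,\qquad \pi=\frac{\xi_{01}}{\xi_{01}+\xi_{10}}.$$

Then $\varepsilon\le\frac12$ and $|\mu|\le1-2\varepsilon$. Also, $P(\theta_{k+j}=1\mid\theta_k=1)=\pi+(1-\pi)\mu^j\ge\varepsilon$.

A *compensator of order $r$* is a system

$$\zeta_{k+1}=F_{\theta_k}\zeta_k+\theta_kGu_{k-d},\qquad v_k=H_{\theta_k}\zeta_k+\theta_kJu_{k-d},\qquad \zeta_k\in\mathbb R^r.\tag{2}$$

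The constant matrices $F_0,F_1,G,H_0,H_1,J$ may be chosen with full knowledge of the plant, the channel and $d$.

We take $u_k=0$ for $k<0$ and $\theta_{-1}=1$. A control is *admissible* if each $u_k$ is a function of $x_0,\zeta_0,\theta_0,\dots,\theta_{k-1}$.

*Definition 1*: The system (1)–(2) is mean square stabilizable if, for every $(x_0,\zeta_0)$, some admissible control gives

$$\sum_{k\ge0}E\big(|x_k|^2+|\zeta_k|^2+|u_k|^2\big)<\infty.\tag{3}$$

*Problem 1*: Estimate the largest delay $d_r$ for which some compensator of order $r$ gives a mean square stabilizable system, and the least order $r(d)$ that suffices for delay $d$.

*Remark 1*: The model of [9] is the case $r=0$, $J=I$, and the model of [10] has $r=m$. Scaled holds, linear extrapolators, shift-register buffers and fixed-gain observers also have the form (2). The term $|\zeta_k|^2$ in (3) excludes compensators whose internal signals diverge.

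*Remark 2*: Definition 1 is unchanged under any law of $\theta_0$ with full support. It is also unchanged if the initial packets are nonzero, since the controller can send zeros until they have passed. Stacking $x_k,\zeta_k,u_{k-1},\dots,u_{k-d}$ gives a Markov jump system, and (3) bounds its increasing finite-horizon Riccati matrices. By the standard limiting argument [11], Definition 1 is equivalent to stabilizability by linear feedback with gains depending on $\theta_{k-1}$. This is the notion used in [9].

## III. Limits on the Delay

The first lemma replaces the stochastic problem by a deterministic one. Its bound does not depend on the compensator.

**Lemma 1**: Suppose that (1)–(2) is mean square stabilizable, and let $\lambda$ be an eigenvalue of $A$ with $|\lambda|>1$. Then $\lambda$ and all eigenvalues of $F_0$ have modulus less than $q^{-1/2}$. Moreover, there are complex matrices $U,V$ and $(r+1)\times(r+1)$ functions $Y,W\in H^2$ with the following properties.

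(i) $Y_0=I$ and $\sum_jY_jY_j^*\le4\varepsilon^{-2}I$.

(ii) As formal power series,

$$(I-\Gamma)Y=I+W,\qquad \Gamma(\omega)=\sum_{j\ge1}\big[\pi+(1-\pi)\mu^j\big]\,UF_0^{j-1}V\,\omega^j,\tag{4}$$

with $\Gamma=0$ if $r=0$.

(iii) $W_j=0$ for $j\le d$, and $I+W(1/\lambda)$ is singular.

*Proof*: See Appendix A.

**Theorem 1**: Suppose that (1)–(2) is mean square stabilizable, and let $\lambda$ be an eigenvalue of $A$ with $|\lambda|>1$. Let $f_1,\dots,f_r$ be the eigenvalues of $F_0$, and put

$$\delta(f)=\max\{|1-f/\lambda|,\ |\bar f-1/\lambda|\}.$$

Then

$$|\lambda|^{d+1}\sqrt{1-|\lambda|^{-2}}\ \prod_{i=1}^r\delta(f_i)\,\delta(\mu f_i)\le\Big(\frac{11}{\varepsilon^2}\Big)^{r+1}.\tag{5}$$

In particular,

$$\rho^{\,d+1}\Big(1-\frac1\rho\Big)^{r+1/2}\le\Big(\frac{11}{\varepsilon^3}\Big)^{r+1}.\tag{6}$$

*Proof*: See Appendix B.

*Remark 3*: Stabilizability of $(A,B)$ and the condition $q\rho^2<1$ are necessary for any actuator that learns about $x$ only through the packets, even when $d=0$. Indeed, the first $k$ slots are all lost with probability $\xi_{10}q^{k-1}$. On this event the input does not depend on $x_0$. Comparing with $x_0=0$ shows that $\sum_kq^k|A^kx_0|^2$ must be finite for every $x_0$.

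**Corollary 1**: If $(A,B)$ is stabilizable and $1<\rho<q^{-1/2}$, then for every $d\ge0$,

$$\frac{(d+1)\log\rho}{\log\big(11\varepsilon^{-3}\rho/(\rho-1)\big)}-1\ \le\ r(d)\ \le\ n+md.\tag{7}$$

*Proof*: The lower bound follows from (6). For the upper bound, place the classical predictor [12] at the actuator. Choose $K$ with $\rho(A+BK)<1$, store $\hat x_k,v_{k-1},\dots,v_{k-d}$, and set $v_k=K\hat x_k$ and

$$\hat x_{k+1}=(1-\theta_k)(A\hat x_k+Bv_k)+\theta_k\Big(u_{k-d}+\sum_{j=0}^dA^jBv_{k-j}\Big).$$

With $u_k=A^{d+1}x_k$, we have $x_{k+1}-\hat x_{k+1}=(1-\theta_k)A(x_k-\hat x_k)$ for $k\ge d$. This error is square summable because $q\rho^2<1$. Since $A+BK$ is stable, (3) follows. ∎

## IV. Stabilizing Results

### A. The delay margin under fast sampling

Let (1) be obtained by sampling $\dot x=A_cx+B_cv$ with period $h$, so that

$$A=e^{hA_c},\qquad B=\int_0^he^{tA_c}\,dt\;B_c.\tag{8}$$

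The probabilities $\xi_{ij}$ are per packet and do not depend on $h$. Write $d_r(h)$ for $d_r$, so that $h\,d_r(h)$ is the best delay margin in units of time. Let $\sigma$ be the largest real part of an eigenvalue of $A_c$. Let $\kappa$ be the largest size of a Jordan block of $A_c$ whose eigenvalue has real part $\sigma$.

*Assumption 1*: $(A_c,B_c)$ is stabilizable, $\sigma>0$, and every eigenvalue of $A_c$ in the closed right half-plane has geometric multiplicity one.

The multiplicity condition is automatic for stabilizable single-input plants.

The *polynomial hold of order $r$* applies $v_k=a_k\bar v$, where $a_k$ is a scalar and $\bar v\in\mathbb R^m$ is fixed. Packets have $\max\{r,1\}$ entries. On delivery, $a_k$ is the first entry of the packet, and for $r\ge1$ the packet overwrites the register $\zeta$. On loss,

$$a_k=\sum_{i=1}^r(-1)^{i+1}\binom ri\zeta_k^i,\qquad \zeta_{k+1}=(a_k,\zeta_k^1,\dots,\zeta_k^{r-1})'.\tag{9}$$

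The cases $r=0,1,2$ are the zero-input rule, the hold-input rule and linear extrapolation.

**Theorem 2**: Under Assumption 1 there are $C,h_0>0$, depending only on $(A_c,B_c)$ and the channel, such that for all $0<h\le h_0$ and all $r\ge0$,

$$-C(r+1)-\frac{\kappa-1}{\sigma}\log\log\frac1h\ \le\ h\,d_r(h)-\frac{2r+1}{2\sigma}\log\frac1h\ \le\ C(r+1).\tag{10}$$

The polynomial hold of order $r$, with a suitable $\bar v$, achieves the lower bound. In particular, uniformly in $r$,

$$h\,d_r(h)\sim\frac{2r+1}{2\sigma}\log\frac1h\qquad(h\to0).$$

*Proof*: See Appendix C.

Inequality (5) also shows which states of a compensator are useful.

**Corollary 2**: Let $\sigma>0$, and fix $r$ and $F_0$ independently of $h$. Let $r_0$ be the number of eigenvalues $f$ of $F_0$, counted with algebraic multiplicity, for which $f=1$ or $\mu f=1$. For any choice of the other matrices in (2), mean square stabilizability of the sampled system requires

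$$hd\le\frac{2r_0+1}{2\sigma}\log\frac1h+O(1)\qquad(h\to0).$$

*Proof*: In (5) take $\lambda=e^{hs}$, where $s$ is an eigenvalue of $A_c$ with real part $\sigma$. As $h\to0$, we have $\delta(f)\to|1-f|$ and $\delta(1)\ge1-e^{-\sigma h}$. Exactly $r_0$ of the numbers $f_i,\mu f_i$ equal $1$. ∎

*Remark 4*: A buffer that outputs zero when it runs empty has nilpotent $F_0$, so $r_0=0$. No fixed length of such a buffer improves the leading term of the delay margin. The exponent $2r+1$ is familiar from the in-band noise power of $r$th-order noise shaping [13]. Theorem 2 shows that it is optimal here among all compensators (2).

### B. Stabilization with one header bit

Now let each packet carry a header, *set* or *clear*, and a payload $u_k\in\mathbb R^n$. The packets in flight at time $0$ are *clear*. Choose $K$ such that $A_K=A+BK$ has spectral radius less than one. The actuator has state $\zeta=(\hat x,\eta)\in\mathbb R^{2n}$, applies $v_k=K\hat x_k$, and updates by

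$$(\hat x_{k+1},\eta_{k+1})=\begin{cases}(A_K\hat x_k,\ A\eta_k),&\text{packet lost},\\ (A_K\hat x_k+u_{k-d}-A\eta_k,\ u_{k-d}),&\textit{set}\text{ delivered},\\ (A_K\hat x_k,\ 0),&\textit{clear}\text{ delivered}.\end{cases}\tag{11}$$

This differs from (2) only in that the header selects one of two linear updates on delivery. The actuator needs neither time stamps nor the value of $d$.

**Theorem 3**: Suppose that $(A,B)$ is stabilizable and $q\rho^2<1$. Then, for every $d\ge0$ and every initial state, an admissible choice of headers and payloads achieves (3) for the system (1), (11).

Suppose further that a disturbance $\varpi_k$ is added to the right side of (1), that the disturbance sequence is independent of the channel with $\sup_kE|\varpi_k|^2<\infty$, and that the controller measures $x_k$. Then the same control law keeps the second moments of $x_k$, $\zeta_k$ and $u_k$ bounded.

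*Proof*: See Appendix D.

*Remark 5*: The construction combines the ideas of the alternating bit protocol [14] and of resetting predictors [15]. Time-stamped schemes such as [16] have a related purpose. By Remark 3, the hypotheses of Theorem 3 cannot be weakened. Together with Corollary 1, the theorem shows that one header bit replaces a number of states proportional to the delay.

## V. Examples

*Example 1*: Let $A=1.25$, $B=1$, $\xi_{00}=0.6$ and $\xi_{11}=0.5$. Then $q\rho^2=0.9375$ and $\varepsilon=0.4$, and (7) gives

$$0.033(d+1)-1\le r(d)\le d+1.$$

For $d=1000$, every compensator (2) needs at least $33$ states. The actuator (11) has two states and works for all $d$.

*Example 2*: The linearized inverted pendulum $\ddot y=\sigma^2y+v$ satisfies Assumption 1 with $\kappa=1$. By Theorem 2 and Corollary 2, its delay margin is $\frac{c}{2\sigma}\log\frac1h+O(1)$, with $c$ as follows.

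| Compensator | $c$ |
|---|---|
| Zero input | 1 |
| Buffer of fixed length, then zero | 1 |
| Hold input | 3 |
| Buffer of fixed length, then hold | 3 |
| Linear extrapolation | 5 |
| Best compensator of order $r$ | $2r+1$ |

The lower bounds for the two buffers are obtained by filling them with zeros and with copies of the current command, respectively.

## VI. Conclusion

Over a two-state Markov channel with positive transition probabilities, a linear time-invariant dropout compensator for an unstable plant needs an order proportional to the input delay. Under fast sampling and Assumption 1, the best delay margin has been determined to leading order, and polynomial holds attain it. One header bit removes the dependence on the delay. The exact growth constant of $r(d)$ for a fixed plant, and the sharp coefficient in (10) without the multiplicity condition, remain open.

## Appendix A: Proof of Lemma 1

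*Step 1: Reduction to one mode.* Let $\psi\neq0$ be a row vector with $\psi A=\lambda\psi$, and put $z_k=(\psi x_k,\zeta_k)\in\mathbb C^{r+1}$. Then

$$z_{k+1}=A_{\theta_k}z_k+\theta_kw_k,\qquad A_i=\begin{bmatrix}\lambda&\psi BH_i\\0&F_i\end{bmatrix},\qquad w_k=\begin{bmatrix}\psi BJ\\G\end{bmatrix}u_{k-d}.$$

By combining controls for real and imaginary parts, every $z_0\in\mathbb C^{r+1}$ has a control for which $z$ and $w$ are square summable.

Choose $z_0$ at random, independently of the channel, as $\sqrt{r+1}$ times a uniformly chosen coordinate vector. Then $Ez_0z_0^*=I$. Apply the corresponding control. Let $\mathcal F_k$ be generated by $z_0,\theta_0,\dots,\theta_k$, with $\mathcal F_{-1}$ generated by $z_0$. We have $w_k=0$ for $k<d$, and $w_k$ is $\mathcal F_{k-d-1}$-measurable for $k\ge d$.

If the first $k$ slots are lost, then $z_k=A_0^kz_0$. Hence $\sum_kq^k\|A_0^k\|^2<\infty$ and $q\rho(A_0)^2<1$. This is the first assertion of the lemma.

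Let $\Delta=A_1-A_0$. For $k\ge0$ put

$$s_k=\Delta z_k+w_k,\qquad y_k=\theta_ks_k,$$

and put $s_{-1}=y_{-1}=z_0$. For $k\ge0$, the vector $s_k$ is $\mathcal F_{k-1}$-measurable and $z_{k+1}=A_0z_k+y_k$. The matrix $X=\sum_{t\ge-1}Es_ts_t^*$ is finite and satisfies $X\ge I$. After the change of coordinates $z\mapsto X^{-1/2}z$, we may therefore assume that

$$\sum_{t\ge-1}Es_ts_t^*=I.\tag{12}$$

Two consequences of the triangular form survive this change of coordinates. The matrices $A_0,A_1$ have a common eigenvector $e$ with eigenvalue $\lambda$. Also, $\Delta A_0^{j-1}=UF_0^{j-1}V$ for all $j\ge1$, with fixed matrices $U,V$.

*Step 2: Changing one delivery.* For $t\ge0$, and for a function $g$ of $z_0$ and finitely many $\theta_k$, define

$$D_tg=g|_{\theta_t=1}-g|_{\theta_t=0},\qquad E_t=E[\,\cdot\mid\mathcal F_{t-1},\ \theta_t=1],$$

$$\nu_t=\frac{(2\theta_t-1)\,\xi_{1\theta_{t+1}}}{\xi_{\theta_{t-1}\theta_t}\,\xi_{\theta_t\theta_{t+1}}}.$$

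Sum over the four values of $(\theta_t,\theta_{t+1})$. Given $\theta_{t+1}$, the law of the later deliveries does not depend on $\theta_t$. Hence

$$E[\nu_tg\mid\mathcal F_{t-1}]=E_tD_tg,\qquad E[\nu_t\mid\mathcal F_{t-1}]=0,\qquad E[\nu_t^2\mid\mathcal F_{t-1}]\le2\varepsilon^{-2}.\tag{13}$$

For $t=-1$, put $D_{-1}g=g$, $E_{-1}=E[\,\cdot\mid z_0]$ and $\nu_{-1}=1$. Let $n_t=\nu_ts_t$ for $t\ge-1$, and $n_t=0$ for $t<-1$.

For an adapted square summable vector process $g_k$ and $j\ge0$, define

$$g^{[j]}=\sum_{t\ge-1}E[g_{t+j}n_t^*]=\sum_{t\ge-1}E\big[(E_tD_tg_{t+j})\,s_t^*\big].\tag{14}$$

The two expressions agree by (13). The series converges absolutely, because $n_t$ is square summable.

*Step 3: Proof of (i).* The vector $n_t$ is $\mathcal F_{t+1}$-measurable, and $E[n_t\mid\mathcal F_{t-1}]=0$ for $t\ge0$. Thus $En_tn_{t'}^*=0$ whenever $|t-t'|\ge2$. Let $(c_j)$ be a finitely supported sequence of vectors. Separating even and odd $j$, and using (12) and (13), gives

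$$\sum_kE\Big|\sum_jn_{k-j}^*c_j\Big|^2\le2\sum_j\sum_tE|n_t^*c_j|^2\le\frac4{\varepsilon^2}\sum_j|c_j|^2.$$

For any vector $a$,

$$\sum_ja^*g^{[j]}c_j=\sum_kE\Big[a^*g_k\sum_jn_{k-j}^*c_j\Big].$$

Apply the Cauchy–Schwarz inequality and take the supremum over $(c_j)$ of unit norm. The result is

$$\sum_{j\ge0}g^{[j]}(g^{[j]})^*\le\frac4{\varepsilon^2}\sum_kEg_kg_k^*.\tag{15}$$

Define $Y_j=y^{[j]}$ for $j\ge0$. Define $W_0=0$ and $W_j=(\theta w)^{[j]}$ for $j\ge1$. By (15), $Y,W\in H^2$. Since $D_ty_t=s_t$, (12) gives $Y_0=I$. Since $y_ky_k^*\le s_ks_k^*$, (12) and (15) give the inequality in (i).

*Step 4: Proof of (ii).* Fix $t\ge-1$, and write

$$\tilde z_j=D_tz_{t+j+1},\qquad \tilde y_j=D_ty_{t+j},\qquad \tilde w_j=D_tw_{t+j}.$$

Then $\tilde z_0=\tilde y_0=s_t$, and for $j\ge1$,

$$\tilde z_j=A_0\tilde z_{j-1}+\tilde y_j,\qquad \tilde y_j=\theta_{t+j}(\Delta\tilde z_{j-1}+\tilde w_j).\tag{16}$$

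Consequently,

$$\tilde y_j=\theta_{t+j}\sum_{i=1}^j\Delta A_0^{i-1}\tilde y_{j-i}+\theta_{t+j}\tilde w_j.$$

The vector $\tilde y_{j-i}$ is $\mathcal F_{t+j-i}$-measurable. Under $E_t$ it vanishes unless $\theta_{t+j-i}=1$. This includes the case $i=j$, because $E_t$ conditions on $\theta_t=1$. The Markov property therefore gives

$$E_t[\theta_{t+j}\tilde y_{j-i}]=\big[\pi+(1-\pi)\mu^i\big]E_t\tilde y_{j-i}.$$

Substitution in (14) yields

$$Y_j=\sum_{i=1}^j\Gamma_iY_{j-i}+W_j,\qquad j\ge1,\tag{17}$$

where $\Gamma_i$ is the $i$th coefficient of $\Gamma$. This is (4).

*Step 5: Proof of (iii).* Let $1\le j\le d$. For $t\ge0$, the vector $w_{t+j}$ does not depend on $\theta_t$. For $t=-1$ it is zero. Hence $W_j=0$.

For $b\in\{0,1\}$ and $j\ge0$, define

$$Z_j^b=\sum_{t\ge-1}E\big[E_t(\mathbf 1_{\{\theta_{t+j}=b\}}\tilde z_j)\,s_t^*\big].$$

Then $Z_0^1=I$ and $Z_0^0=0$. For $j\ge1$, we have $Z_j^b=g^{[j]}$ with $g_k=\mathbf 1_{\{\theta_k=b\}}z_{k+1}$. By (15), the generating functions $Z^0,Z^1$ belong to $H^2$. Equation (16) and the Markov property give

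$$Z^0=\omega A_0(\xi_{00}Z^0+\xi_{10}Z^1),\qquad Z^1=I+W+\omega A_1(\xi_{01}Z^0+\xi_{11}Z^1).$$

Since $q\rho(A_0)<1$, the matrix $I-\omega qA_0$ is invertible for $|\omega|<1$. Eliminating $Z^0$ gives

$$I+W=\Big[I-\omega A_1\big(\xi_{11}I+\omega\xi_{01}\xi_{10}(I-\omega qA_0)^{-1}A_0\big)\Big]Z^1.$$

At $\omega=1/\lambda$, the square bracket maps $e$ to

$$\Big(1-\xi_{11}-\frac{\xi_{01}\xi_{10}}{1-q}\Big)e=0.$$

Thus $I+W(1/\lambda)$ is singular. ∎

## Appendix B: Proof of Theorem 1

Put $\alpha=1+\varepsilon^{-1/2}$ and $\beta=2/\varepsilon$. Since $\varepsilon\le\frac12$, we have $\alpha^2\le3/\varepsilon$ and $1+\beta\le5/(2\varepsilon)$. By Lemma 1, $|\lambda|$ and all $|f_i|$ are at most $\varepsilon^{-1/2}$.

If $d<r$, the left side of (5) is at most $\varepsilon^{-r/2}\alpha^{2r}$, and (5) holds. Assume from now on that $d\ge r$.

*Step 1: A bound on $\Gamma$.* By Lemma 1(i), $\|Y_j\|\le\beta$. For $j\le r$ we have $W_j=0$, so (17) gives

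$$\|\Gamma_j\|\le\beta\Big(1+\sum_{i<j}\|\Gamma_i\|\Big).$$

By induction, $1+\sum_{j\le r}\|\Gamma_j\|\le(1+\beta)^r$. Let $M_j=UF_0^{j-1}V$. Since $\pi+(1-\pi)\mu^j\ge\varepsilon$,

$$\sum_{j=1}^r\|M_j\|\le(1+\beta)^r/\varepsilon.$$

Put $M(\omega)=\sum_{j\ge1}M_j\omega^j$ and $\chi(\omega)=\det(I-\omega F_0)$. The product

$$\chi(\omega)M(\omega)=\omega\,U\operatorname{adj}(I-\omega F_0)V$$

is a polynomial of degree at most $r$. Its coefficients therefore involve only $M_1,\dots,M_r$. The absolute values of the coefficients of $\chi$ sum to at most $\alpha^r$. Hence $\|\chi M\|\le\alpha^r(1+\beta)^r/\varepsilon$ on the closed unit disk.

Now $\Gamma(\omega)=\pi M(\omega)+(1-\pi)M(\mu\omega)$. Let $p(\omega)=\chi(\omega)\chi(\mu\omega)$. Then $p\Gamma$ is a polynomial, and on the closed unit disk

$$|p|\le\alpha^{2r},\qquad \|p\Gamma\|\le\alpha^{2r}(1+\beta)^r/\varepsilon.$$

By (4), $pW=(pI-p\Gamma)Y-pI$. Also, $\|Y\|_{H^2}\le\beta\sqrt{r+1}$ and $\sqrt{r+1}\le2^{r/2}$. Therefore

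$$\begin{aligned}\|pW\|_{H^2}&\le\sqrt{r+1}\;\alpha^{2r}(1+\beta)^r\Big(\beta+\frac\beta\varepsilon+1\Big)\\&\le\Big(\frac{15\sqrt2}{2\varepsilon^2}\Big)^r\frac{13}{4\varepsilon^2}\le\Big(\frac{11}{\varepsilon^2}\Big)^{r+1}.\end{aligned}\tag{18}$$

*Step 2: Evaluation at the pole.* The polynomial $p$ is the product of the factors $1-f\omega$, where $f$ runs over the numbers $f_i$ and $\mu f_i$. Replace each factor with $|f|>1$ by $\bar f-\omega$, and call the result $\tilde p$. Then $|\tilde p|=|p|$ on the unit circle. The identity

$$|1-f\omega|^2-|\bar f-\omega|^2=(1-|f|^2)(1-|\omega|^2)$$

shows that $|\tilde p(1/\lambda)|=\prod_i\delta(f_i)\delta(\mu f_i)$.

By Lemma 1(iii), the function $\Psi=\omega^{-d-1}\tilde pW$ belongs to $H^2$, and $\|\Psi\|_{H^2}=\|pW\|_{H^2}$. Moreover, $-1$ is an eigenvalue of $W(1/\lambda)$, so $\|W(1/\lambda)\|\ge1$. By the Cauchy–Schwarz inequality,

$$|\lambda|^{d+1}\,|\tilde p(1/\lambda)|\le\|\Psi(1/\lambda)\|\le\frac{\|\Psi\|_{H^2}}{\sqrt{1-|\lambda|^{-2}}}.$$

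Together with (18), this proves (5).

*Step 3: Proof of (6).* Take $|\lambda|=\rho$. Considering $|f|\le1$ and $|f|>1$ separately gives

$$\delta(f)\ge\max\big\{1-1/\rho,\ \big||f|-1\big|\big\}.$$

If $\big||f|-1\big|<\varepsilon$, then $|\mu f|\le(1-2\varepsilon)(1+\varepsilon)\le1-\varepsilon$. So at least one of $\delta(f)$ and $\delta(\mu f)$ is at least $\varepsilon$. Hence

$$\delta(f)\delta(\mu f)\ge\varepsilon(1-1/\rho).$$

Insert this and $1-\rho^{-2}\ge1-1/\rho$ in (5). ∎

## Appendix C: Proof of Theorem 2

*Upper bound.* Here $\rho=e^{\sigma h}$, and $1-1/\rho\ge\sigma h/2$ when $\sigma h\le1$. By (6),

$$\sigma hd\le\Big(r+\frac12\Big)\log\frac2{\sigma h}+(r+1)\log\frac{11}{\varepsilon^3}.$$

This gives the upper bound in (10).

*Lower bound.* Below, $C$ may change from line to line, and $h_0$ is decreased finitely many times. Neither depends on $r$, $d$ or $h$.

The open left half-plane modes are square summable whenever the input is. We may therefore discard them and assume that $(A_c,B_c)$ is controllable. Up to scaling, $A_c$ has finitely many left eigenvectors $\psi$, and each satisfies $\psi B_c\ne0$. Choose $\bar v$ with $\psi B_c\bar v\ne0$ for all of them. Then $(A_c,B_c\bar v)$ is controllable. Put $b=B\bar v$, so that $|b|\le Ch$.

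Fix $T>0$ with $e^{T\|A_c\|}\le3/2$, and put

$$L=\lfloor T/h\rfloor,\qquad N=(r+1)L,\qquad \alpha=e^{h\|A_c\|}.$$

Then $\|A^{\pm k}\|\le\alpha^k$ for $k\ge0$, and $\alpha^{N+1}\le C^{r+1}$. Take $h_0<1/e$ so small that $L\ge T/(2h)$ and $\alpha^8q\le1$.

*Step 1: A smooth pulse.* As $h\to0$,

$$\mathcal G=\frac1h\sum_{k=0}^{L-1}A^{-k-1}bb'(A^{-k-1})'\ \longrightarrow\ \int_0^Te^{-tA_c}B_c\bar v\bar v'B_c'e^{-tA_c'}\,dt>0.$$

Thus $\|\mathcal G^{-1}\|\le C$ for small $h$. The matrix $\Lambda=L^{-1}\sum_{i=0}^{L-1}A^{-i}$ satisfies $\|\Lambda-I\|\le\frac12$, so $\|\Lambda^{-1}\|\le2$.

Given a vector $c$, define

$$\varphi_k=h^{-1}b'(A^{-k-1})'\mathcal G^{-1}\Lambda^{-r}c\qquad(0\le k<L),$$

and $\varphi_k=0$ otherwise. Let $(\mathcal M\varphi)_k=L^{-1}\sum_{i=0}^{L-1}\varphi_{k-i}$, and put $\bar a=\mathcal M^r\varphi$.

Each application of $\mathcal M$ multiplies $\sum_kA^{-k-1}b\varphi_k$ by $\Lambda$. Also, $(\nabla\mathcal M\varphi)_k=(\varphi_k-\varphi_{k-L})/L$. Hence $\bar a$ is supported in $[0,N-r-1]$, depends linearly on $c$, and satisfies

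$$\sum_kA^{-k-1}b\,\bar a_k=c,\qquad |\nabla^r\bar a_k|\le C^{r+1}h^r|c|.\tag{19}$$

*Step 2: One round of control.* The controller first sends zeros until a packet is delivered. It then works in rounds. At the start of each round the previous slot was a delivery, the register is zero, and all packets in flight are zero.

Shift time so that a round starts at $-d$, and condition on the past. Then $x_0=A^dx_{-d}$ is known. For slot $k\ge0$, send $(\bar a_k,\dots,\bar a_{k-r+1})$, or just $\bar a_k$ if $r=0$. These packets vanish for $k\ge N$. Let $S$ be the first slot at or after $N$ with a delivery. The next round starts at $S+1$, where the three starting conditions hold again.

Define $\gamma_j\ge0$ by $(1-y)^{-r}=\sum_j\gamma_jy^j$. Let $I_{k,j}$ be the indicator of the event $\theta_{k-j}=\dots=\theta_k=0$. For $0\le k\le S$, the applied input is $a_k=\bar a_k-e_k$, where

$$e_k=\sum_{j=0}^k\gamma_j\,I_{k,j}\,\nabla^r\bar a_{k-j}.\tag{20}$$

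To see this, let $t$ be the last delivery in $[0,k]$, with $t=-1$ if there is none. By (9), the hold continues the sequence $(\bar a_i)_{i\le t}$ with zero $r$th difference. The error of this continuation vanishes up to time $t$, and its $r$th difference equals $\nabla^r\bar a_i$ for $t<i\le k$. Inverting $\nabla^r$ gives (20).

By (19),

$$x_{S+1}=A^{S+1}(x_0+c-\mathcal E_1-\mathcal E_2),$$

where

$$\mathcal E_1=\sum_{k=0}^{N-1}A^{-k-1}b\,e_k,\qquad \mathcal E_2=\sum_{k=N}^{S-1}A^{-k-1}b\,e_k.$$

*Step 3: Removing the mean.* By linearity, $E\mathcal E_1=Qc$ for a matrix $Q$. Since $EI_{k,j}\le q^j$, (19) and (20) give

$$\|Q\|\le Nh\,C^{r+1}h^r(1-q)^{-r}\le C^{r+1}h^r.$$

For $r\ge1$ this is at most $(C^2h)^r$, which is at most $\frac12$ when $h_0$ is small. For $r=0$, we have $e_k=(1-\theta_k)\bar a_k$ and $P(\theta_k=0)=(1-\pi)(1-\mu^{k+d+1})$. Hence $\|Q-(1-\pi)I\|\le Ch$.

In both cases $\|(I-Q)^{-1}\|\le C$. Choose $c=-(I-Q)^{-1}x_0$. Then $|c|\le C|x_0|$ and

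$$x_{S+1}=-A^{S+1}(\mathcal E_1-E\mathcal E_1)-A^{S+1}\mathcal E_2.\tag{21}$$

*Step 4: The fluctuation.* For $l\ge0$,

$$|\operatorname{Cov}(I_{k,j},I_{k+l,j})|\le\begin{cases}q^j,&l\le j,\\ q^j|\mu|^{l-j},&l>j.\end{cases}$$

The first case follows from $EI_{k,j}\le q^j$. In the second case, the conditional mean of $I_{k+l,j}$ given the deliveries up to $k$ is $q^jP(\theta_{k+l-j}=0\mid\theta_k)$. Its two possible values differ by $q^j|\mu|^{l-j}$.

The sum of these bounds over $l$ is at most $C(j+1)q^j\le Cq^{j/2}$. In $\mathcal E_1$, the vector coefficient of $\gamma_jI_{k,j}$ has norm at most $C^{r+1}h^{r+1}|c|$. Minkowski's inequality in $j$ now gives

$$\|\mathcal E_1-E\mathcal E_1\|_2\le C^{r+1}h^{r+1}|c|\sqrt N\sum_j\gamma_jq^{j/4}\le C^{r+1}h^{r+1/2}|c|.\tag{22}$$

Let $\tau=S-N$, and let $\mathcal H$ denote the deliveries before slot $N$. Then $P(\tau\ge i\mid\mathcal H)\le q^{i-1}$. Since $\alpha^8q\le1$,

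$$E[\alpha^{4\tau}\mathbf 1_{\{\tau\ge i\}}\mid\mathcal H]\le Cq^{i/2},\qquad i\ge0.\tag{23}$$

The vector $\mathcal E_1$ is $\mathcal H$-measurable, and $\|A^{S+1}\|\le C^{r+1}\alpha^\tau$. By (22) and (23), the first term of (21) has $L^2$ norm at most $C^{r+1}h^{r+1/2}|c|$.

For the second term, define $e_k$ by (20) for all $k\ge0$. Then

$$\|e_k\|_4\le C^{r+1}h^r|c|\sum_j\gamma_jq^{j/4}\le C^{r+1}h^r|c|.$$

Hölder's inequality and (23) give

$$\|A^{S+1}\mathcal E_2\|_2\le Ch\sum_{i\ge0}\big\|\alpha^\tau\mathbf 1_{\{\tau>i\}}\big\|_4\,\|e_{N+i}\|_4\le C^{r+1}h^{r+1}|c|.$$

Finally, $\|A^d\|\le C(1+hd)^{\kappa-1}e^{\sigma hd}$. Therefore, for a constant $C_1$,

$$\|x_{S+1}\|_2\le C_1^{r+1}h^{r+1/2}(1+hd)^{\kappa-1}e^{\sigma hd}\,|x_{-d}|.\tag{24}$$

*Step 5: Stability.* Suppose that

$$hd\le\frac{2r+1}{2\sigma}\log\frac1h-\frac{\kappa-1}\sigma\log\log\frac1h-C_2(r+1).\tag{25}$$

Then $1+hd\le C(r+1)\log\frac1h$. The factor multiplying $|x_{-d}|$ in (24) is thus at most

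$$C_1^{r+1}\,[C(r+1)]^{\kappa-1}\,e^{-\sigma C_2(r+1)}.$$

For $C_2$ large, this is at most $\frac12$ for all $r$. By the strong Markov property, the second moments of the states at the starts of the rounds then decay geometrically.

A round lasts $d+N+\tau+1$ slots. During it, all signals are bounded by $\alpha^\tau|x_{-d}|$ times a polynomial in $\tau$ whose coefficients may depend on $h,r,d$. By (23), the expected cost of the round is at most a fixed multiple of $|x_{-d}|^2$. The initial waiting phase has finite cost for the same reason. Summing over the rounds proves (3).

For small $h_0$, the right side of (25) is positive for every $r$. Rounding $d$ down to an integer changes $hd$ by less than one. This proves the lower bound in (10). ∎

## Appendix D: Proof of Theorem 3

The disturbance is included throughout, and the first assertion is the case $\varpi=0$. Put $e_k=x_k-\hat x_k$. The controller knows $e_k$ at time $k$, because it can reconstruct $\hat x_k$ from its own packets and the past deliveries. Every *clear* packet has payload zero.

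*Step 1: The protocol.* In round $0$, which starts at $t_0=0$, the controller sends *clear* until the first delivery. Let $t_1-1$ be the slot of that delivery.

Round $i\ge1$ starts at time $t_i$, with $\eta_{t_i}=0$ and only *clear* packets in flight. Let $S_i$ be the first slot at or after $t_i+d$ with a delivery. At the times $t_i\le k\le S_i$, the controller sends *set* with

$$u_k=A^{k+d+1-t_i}e_{t_i}.$$

From time $S_i+1$ on it sends *clear*. Let $t_{i+1}-1$ be the first slot at or after $S_i+d+1$ with a delivery. This rule is admissible, and the starting conditions hold again at $t_{i+1}$. Each round contains at most $2d+2$ deliveries.

*Step 2: Each correction is applied once.* Write $\hat x_{k+1}=A_K\hat x_k+c_k$, so that

$$e_{k+1}=Ae_k+\varpi_k-c_k.$$

At slot $S_i$ we have $\eta_{S_i}=0$, and hence $c_{S_i}=A^{S_i+1-t_i}e_{t_i}$. For $S_i<k<t_{i+1}$, (11) gives $\eta_k=A^{k-t_i}e_{t_i}$, whichever packets arrive. Every later *set* packet of the round therefore gives $c_k=u_{k-d}-A\eta_k=0$. It follows that

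$$e_k=\sum_{j=t_i}^{k-1}A^{k-1-j}\varpi_j\qquad(S_i<k\le t_{i+1}).$$

For $t_i\le k\le S_i$, the same formula holds with the additional term $A^{k-t_i}e_{t_i}$.

*Step 3: Moment bounds.* If $k$ lies in round $i$, let $t(k)=t_{\max\{i-1,0\}}$. By Step 2, each of $|e_k|$, $|\eta_k|$, $|u_k|$ and $|c_k|$ is at most

$$C\Big(\mathbf 1_{\{t(k)=0\}}\|A^k\|\,(|e_0|+|\eta_0|)+\sum_{j=1}^k\mathbf 1_{\{t(k)\le k-j\}}\|A^{j-1}\|\,|\varpi_{k-j}|\Big),\tag{26}$$

where $C$ may now depend on $d$.

If $t(k)\le k-j$, the $j$ slots before $k$ contain at most $M=4d+4$ deliveries. There are at most $(j+1)^M$ such patterns. Each has at least $j-1-2M$ transitions from loss to loss. Hence

$$P(t(k)\le k-j)\le C(j+1)^Mq^j.$$

Since $q\rho^2<1$, the $L^2$ norm of the first term in (26) decays geometrically in $k$. By independence and Minkowski's inequality, the $L^2$ norm of the second term is at most $C\sup_j\|\varpi_j\|_2$.

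Thus $e,\eta,u,c$ are square summable when $\varpi=0$, and they have bounded second moments in general. The same is true of $\hat x$, because $A_K$ is stable, and therefore of $x=\hat x+e$. ∎
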